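# Seventy Real Symmetroids and Twenty Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general quartic symmetroid has ten nodes. We determine all shapes of a real symmetroid whose ten nodes are real. Up to deformation and mirror image there are exactly seventy. Most of them are clusters of spheres that touch along the edges of an Eulerian graph, and we list these graphs. The topology of the real surface determines the class, with a single exception. We also prove that each of the twenty strata of quartic spectrahedra found by Degtyarev and Itenberg is connected.

## 1. Introduction

A *quartic symmetroid* is a surface $X=V(f)$ in $\mathbb{CP}^3$ whose equation is the determinant of a symmetric $4\times4$-matrix of linear forms,
$$A(x)=A_0x_0+A_1x_1+A_2x_2+A_3x_3 .$$
We use the terminology of Ottem, Ranestad, Sturmfels and Vinzant [ORSV]. The symmetroid is *transversal* if its singular locus consists of ten nodes. These are the points where $A(x)$ has rank $2$. All symmetroids in this paper are transversal. One calls $X$ *real* if $f$ is real, *very real* if the $A_i$ can be chosen real, and *spectrahedral* if, in addition, $A(x)$ is definite at some real point.

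A spectrahedral symmetroid has *type* $(\rho,\sigma)$ if $\rho$ nodes are real and $\sigma$ of them lie on the spectrahedron. Degtyarev and Itenberg [DI1] proved that the types are the twenty pairs of even numbers with $0\le\sigma\le\rho$ and $2\le\rho\le10$. A second proof, with explicit matrices, appears in [ORSV], and the types of quintics were found in [BKK].

These results count nodes. We ask instead what a real symmetroid can look like, and when two of them can be deformed into each other. A *deformation* is a path in the set of real transversal symmetroids. Two symmetroids are *equivalent* if one can be deformed into the other or into its mirror image.

A cubic symmetroid with four real nodes consists of a sphere and a projective plane that touch at four points. Very real quartics admit a similar description. Near a real node, $X(\mathbb R)$ is a double cone. Separating the two halves of each cone gives a closed surface, whose components we call the *pieces* of $X$. The *contact graph* $\Gamma(X)$ has a vertex for each piece and an edge for each real node.

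For a spectrahedron, the pieces are two nested spheres. They are joined by $\sigma$ edges, and the outer one carries $\rho-\sigma$ loops. The Hessian of the Clebsch cubic consists of five spheres with contact graph $K_5$. The nonnegative symmetroids in [BHORS] have no real points besides their ten nodes. Our main result completes this list.

**Theorem 1.1.** *Real transversal quartic symmetroids with ten real nodes form exactly $70$ equivalence classes.*

1. *In one class, the real locus consists of ten isolated points. The other $69$ classes are very real, and six of them are spectrahedral.*
2. *In $65$ classes all pieces are spheres. In four classes the pieces are a torus and two spheres. The contact graphs are those in Tables 1 and 2.*
3. *The homeomorphism type of $X(\mathbb R)$ determines the class, with one exception: the spectrahedral class $(10,4)$ shares it with one non-spectrahedral class.*

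For spectrahedra we also treat non-real nodes and mirror images.

**Theorem 1.2.** *For each of the twenty types $(\rho,\sigma)$, the transversal spectrahedral symmetroids of that type form a connected subset of $\mathbb{RP}^{34}$.*

Smooth real quartics were classified up to deformation by Nikulin [Ni] and Kharlamov [Kh], and complex quartics with simple singularities by Güneş Aktaş [GA]. For real singular quartics in general, [DI1] expects thousands of classes. The analogue of Theorem 1.1 for nets of quadrics with eight real base points is studied by Finashin [Fi].

Our tools are periods of K3 surfaces and Nikulin's discriminant forms, and we start from the lattice computed in [DI1]. We cross walls by reflections, as is done for plane sextics without real singular points in [Jo, DI2]. For sextics with real nodes that method fails. It works here because the ten nodes of a symmetroid satisfy a parity relation.

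Section 2 presents the seventy types in terms of binary codes and graphs. Section 3 proves that these codes classify symmetroids. Section 4 recovers the real surface from its code and finishes the proof of Theorem 1.1. Section 5 proves Theorem 1.2, and constructs a mirror-symmetric spectrahedron of each type by hand.

## 2. Seventy Types of Real Symmetroids

Let $E\subset\mathbb F_2^{10}$ be the space of subsets $I\subset\{1,\dots,10\}$ of even size, with the quadratic form $q(I)=|I|/2 \bmod 2$. Its radical is spanned by the full set $\mathbf 1$, and $q(\mathbf 1)=1$. A *code* is a subspace $C\subset E$. We write $\mathsf u$ and $\mathsf v$ for the planes with forms $xy$ and $x^2+xy+y^2$, and $[0]$ and $[1]$ for the lines with forms $0$ and $x^2$.

If a graph has ten edges and all degrees even, then its cuts form a code. We record a connected graph of this kind by an Euler tour, written as a cyclic word of ten letters. For example, `abaaaaaaaa` has two edges from `a` to `b` and eight loops at `a`.

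In Section 3 we attach to each symmetroid with ten real nodes three integers $r,a,\delta$ and a code $C$. We call $(r,a,\delta,C)$ *admissible* if it fits the first two columns of Table 1 or Table 2. In Table 1 we also require $\mathbf 1\notin C$ unless $r=8$. The number after each word is the order of the stabilizer of its cut space in $S_{10}$.

**Table 1.** The $57$ types with $\delta=1$ and $a=r$. The pieces are $r$ spheres.

| $r$ | $C$ | contact graphs | number of codes |
|---|---|---|---|
| 1 | $0$ | `aaaaaaaaaa` (10!) | 1 |
| 2 | $[0]$ | `ababaaaaaa` (17280), `aababababb` (80640) | 255 |
| 3 | $\mathsf u$ | `ababcaaaaa` (1440), `ababcacaaa` (432), `abababcaca` (720), `ababababca` (10080) | 16320 |
| 4 | $\mathsf u\oplus[1]$ | `abcadaaaaa` (1440), `ababcadaaa` (144), `ababcacada` (144), `abababcada` (480), `aabababcdb` (4320), `aababcdadb` (96), `aabacadbcd` (48), `ababcdaaaa` (864), `ababcacdaa` (48), `ababcacacd` (288), `ababcbdadc` (48) | 342720 |
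| 5 | $\mathsf u\oplus\mathsf v$ | `abcdeaaaaa` (14400), `ababcdeaaa` (864), `abababcdea` (2880), `ababacbdea` (288), `ababcacdea` (72), `abacbdadea` (32), `ababcadeaa` (144), `ababcacade` (432), `ababcdbeac` (48), `abacdbcade` (16), `abcdeacebd` (120) | 548352 |
| 6 | $\mathsf u\oplus\mathsf v\oplus[0]$ | `ababcadefa` (288), `ababcadbef` (288), `abcabdaefa` (96), `abacbdaedf` (32), `aababcdefb` (2880), `aabacdefbc` (192), `abacdbcaef` (96), `ababcdefaa` (1440), `ababcacdef` (288), `abacbdadef` (48), `abacdbcefd` (48), `abcadebdfe` (32) | 514080 |
| 7 | $2\mathsf u\oplus\mathsf v$ | `ababcdefga` (4320), `ababcadefg` (1440), `abcabdefga` (480), `abcabdcefg` (96), `abcadeafga` (1296), `abcabdeafg` (144), `abcadbecfg` (48) | 152320 |
| 8 | $3\mathsf u\oplus[1]$ | `aabcdefghb` (10080), `abcadefghd` (1440), `abcadefgha` (4320), `abcadebfgh` (288), `ababcdefgh` (30240), `abacdbefgh` (1440), `abcdaefbgh` (1296) | 21760 |
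| 9 | $4\mathsf u$ | `abcdefghia` (9!), `abcdeafghi` (28800) | 136 |

**Table 2.** The $13$ types with $\delta=0$. The first two rows are spectrahedral.

| $(r,a)$ | $C$ | real surface | types |
|---|---|---|---|
| $(2,0)$ | $0$ | `aaaaaaaaaa` and a separate sphere | 1 |
| $(2,2)$ | any line | `abaaaaaaaa`, `ababaaaaaa`, `abababaaaa`, `ababababaa`, `ababababab` | 5 |
| $(2,2)$ | $\mathsf u$ | the graphs in row 3 of Table 1, where `a` is a torus | 4 |
| $(10,8)$ | $4\mathsf u$ | two disjoint cycles of spheres, of lengths $1,9$ or $5,5$ | 2 |
| $(10,10)$ | $E$ | ten points | 1 |

Loops and pairs of parallel edges count as cycles. Each graph in Table 1 has at most one block that is not a cycle. That block arises from $K_2$, $K_3$, $K_4$ or $K_5$ by replacing some edges with bundles of at least two internally disjoint paths. By Whitney's theorem [Wh], the cut space of a graph determines its blocks up to twists along two-vertex cuts. Twists do not change blocks of this shape. Hence *each code in Table 1 determines its list of blocks.*

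**Proposition 2.1.** *The admissible quadruples form $70$ orbits under $S_{10}$, represented by the entries of the two tables.*

*Proof.* The cut around a vertex has $q$ equal to half its size. The bilinear form pairs two such cuts to the number of edges between the two vertices. From this one reads off that each word has the stated isometry type. Different words in a row have different lists of blocks, so their codes are inequivalent. To see that the rows are complete, we count codes.

The symplectic space $E/\langle\mathbf 1\rangle$ has $1,5440,91392,5440,1$ nondegenerate subspaces of dimension $2m=0,2,4,6,8$. Each has $4^m$ lifts to $E$, and these carry each compatible quadratic form once. Among them, $2^{m-1}(2^m+1)$ are isometric to $m\mathsf u$. For $r=1,3,5,7,9$ this gives
$$1,\qquad 5440\cdot3,\qquad 91392\cdot6,\qquad 5440\cdot28,\qquad 136 .$$

For even $r$ and $\mathbf 1\notin C$, there are $255$ choices for the vector $w$ that spans the radical of $C$. We repeat the count in $w^\perp/w$, where the numbers of subspaces are $1,336,336,1$. If $q(w)=1$, all lifts are isometric. For $r=2,4,6,8$ we get
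$$255,\qquad 255\cdot336\cdot4,\qquad 255\cdot336\cdot6,\qquad 255\cdot64 .$$
For $r=8$ we add the $5440$ codes that contain $\mathbf 1$.

These numbers form the last column of Table 1. In each row, that number equals the sum of the orbit sizes $10!/|\mathrm{Stab}|$. Row 3, for instance, reads $2520+8400+5040+360=16320$.

In Table 2, a line is determined up to $S_{10}$ by its weight. The codes $\mathsf u$ and $4\mathsf u$ are those of rows 3 and 9. ∎

**Example 2.2.** The Hessian of the Clebsch cubic is given by $\ell_1\cdots\ell_5\sum 1/\ell_i=0$, where $\sum\ell_i=0$. It is one of the Sylvester symmetroids in [ORSV, §5]. The five planes $\ell_i=0$ cut $\mathbb{RP}^3$ into five tetrahedra and ten prisms. The surface contains the edges of the tetrahedra, misses their interiors, and meets each prism in two discs. It thus consists of five inflated tetrahedra, any two of which share a vertex. This is the entry `abcdeacebd`. ◇

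## 3. Periods and Gluing

Root lattices are negative definite, $U$ is the hyperbolic plane, and $I_{p,q}$ is the odd unimodular lattice of signature $(p,q)$. For a lattice $K$, we write $K(n)$ for its rescaling and $\operatorname{disc}K=K^*/K$ for its discriminant form. The reflection in a root $x$ is $s_x$.

Let $\pi:\tilde X\to X$ be the minimal resolution of a symmetroid, and put $L=H_2(\tilde X,\mathbb Z)$. Let $h$ be the class of a plane section and $e_1,\dots,e_{10}$ the exceptional classes. By [DI1, Lemma 4.3.4], the primitive sublattice $S$ that they span is obtained by adjoining $\frac12(h+\sum e_i)$, and $S\cong U\oplus E_8(2)\oplus\langle-4\rangle$. By [Ni, Theorem 1.14.2], its orthogonal complement is
$$T\;\cong\; U\oplus E_8(2)\oplus\langle4\rangle\;\cong\; U\oplus U(2)\oplus E_7(2).\tag{3.1}$$
The following converse is classical over $\mathbb C$; see [Ca].

**Lemma 3.1.** *Let $X$ be a quartic whose singular locus consists of ten nodes, with $h+\sum e_i$ divisible by $2$. Then $X$ is a symmetroid. If $X$ is real and $\tilde X(\mathbb R)\ne\emptyset$, then $X$ is very real.*

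*Proof.* The class $D=\frac12(h-\sum e_i)$ has $\chi(D)=0$ and $h^2(D)=0$. If it were effective, some plane would cut $X$ in a double conic through all ten nodes. But a nodal quartic $g_2^2+x_0g_3$ has at most six singular points in the plane $x_0=0$. So $\pm D$ have no cohomology.

The sheaf $\mathcal F=\pi_*\mathcal O(D+h)$ has a symmetric self-duality with values in $\mathcal O_X(3)$. We have $\mathcal F(-1)=\pi_*\mathcal O(D)$ and $\mathcal F(-2)=\pi_*\mathcal O(-D)$. Hence $\mathcal F$ is $0$-regular and, by duality, arithmetically Cohen–Macaulay. By [Be, Proposition 1.11 and Theorem B], it is the cokernel of a symmetric matrix of linear forms over its field of definition. If $\tilde X$ has a real point, then $\mathcal O(D)$ is defined over $\mathbb R$. ∎

Let $G$ be the group of isometries of $L$ that fix $h$ and permute the $e_i$. A *real type* is an involution $c$ of $L$ such that

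- $ch=-h$ and $ce_i=-e_{\tau(i)}$, for a permutation $\tau$ with a fixed point;
- the invariant lattice $P$ of $c$ has exactly one positive square.

Complex conjugation on a real symmetroid with a real node induces a real type. Both eigenlattices $T_\pm$ of $c$ on $T$ have one positive square.

**Proposition 3.2.** *Equivalence classes of real symmetroids with a real node correspond bijectively to $G$-conjugacy classes of real types.*

*Proof.* Let $\Omega\subset\mathbb P(T\otimes\mathbb C)$ be the period domain $\omega^2=0$, $\omega\cdot\bar\omega>0$. Call $x\in L$ *bad* if it is a root orthogonal to $h$ other than the $\pm e_i$, or if $x^2=0$ and $x\cdot h=2$. No bad vector lies in $S$. Let $\Omega^\circ$ be the complement of the locally finite arrangement of hyperplanes $x^\perp$, with $x$ bad.

We use the global Torelli theorem, the surjectivity of the period map, and Saint-Donat's theory of projective models, as in [DI1, §2.3]. They say that ten-nodal quartics marked by $(L,h,e_i)$ form a principal $PGL_4(\mathbb C)$-bundle over $\Omega^\circ$. By Lemma 3.1, all these quartics are symmetroids.

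Fix $c$, and let $\Omega_c$ be the fixed set of $\omega\mapsto c\bar\omega$. Over a point of $\Omega_c\cap\Omega^\circ$, the involution $c$ is induced by a unique antiholomorphic involution of $\mathbb{CP}^3$. It fixes a node, so it is the standard one in suitable coordinates. Thus the marked real symmetroids of type $c$ form a principal $PGL_4(\mathbb R)$-bundle over the nonempty set $\Omega_c\cap\Omega^\circ$. We must show that the centralizer of $c$ in $G$ acts transitively on the components of this set.

The space $\Omega_c$ consists of two copies of the product of the hyperbolic spaces of $T_+$ and $T_-$. They are swapped by $-c\in G$. Let $t$ be the projection of a bad vector $x$ to $T\otimes\mathbb Q$. If $x^\perp$ meets $\Omega_c$ in codimension one, then $t^2<0$ and $ct=\pm t$. Put $n_i=x\cdot e_i$. Since $h+\sum e_i\in2L$, the sum $\sum n_i$ is even. Moreover $t^2=-2+\frac12\sum n_i^2$ if $x$ is a root, and $t^2=-1+\frac12\sum n_i^2$ if $x$ is isotropic. This leaves three cases.

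(i) The root $x$ lies in $T$. Put $g=s_x$.

(ii) After adding multiples of $e_i$ and $e_j$, we have $x=t+\frac12(e_i-e_j)$. Then $x'=x-e_i+e_j$ is a root orthogonal to $x$. Put $g=s_xs_{x'}$. This swaps $e_i$ and $e_j$. Since $x\mp cx\in S$, the permutation $\tau$ preserves $\{i,j\}$.

(iii) We have $x=t+\frac12h$. Put $x'=h-x$, and let $g$ be the composition of $y\mapsto -y+(y\cdot x)x'+(y\cdot x')x$ with all ten reflections $s_{e_i}$.

In each case $g$ lies in $G$, commutes with $c$, and acts on $\Omega$ as the reflection in $t^\perp$. So any two adjacent chambers are exchanged by the centralizer. ∎

We recall three facts from [Ni]. An even lattice $K$ of rank $r$ is *2-elementary* if $\operatorname{disc}K\cong(\mathbb Z/2)^a$. One puts $\delta=0$ if all elements of $\operatorname{disc}K$ have integral square, and $\delta=1$ otherwise. The *characteristic element* $w\in\operatorname{disc}K$ is defined by $w\cdot y\equiv y^2 \pmod{\mathbb Z}$ for all $y$.

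**(N1)** An indefinite 2-elementary lattice is determined by its signature, $a$ and $\delta$, and $O(K)\to O(\operatorname{disc}K)$ is onto. One has $r\equiv a \bmod 2$. For signature $(1,r-1)$, the equality $\delta=0$ forces $r\equiv2\bmod 4$. [Theorems 3.6.2, 3.6.3]

**(N2)** An isometry between two subgroups of a 2-elementary discriminant form extends to the whole form, provided it fixes the characteristic element or neither subgroup contains that element. [§1.9]

**(N3)** The lattice $P$ of a real K3 surface is 2-elementary, with $\delta=0$ exactly when $x\cdot cx$ is always even. The real locus is empty if $(r,a,\delta)=(10,10,0)$, and is two tori if $(r,a,\delta)=(10,8,0)$. Otherwise it is the union of an orientable surface of genus $(22-r-a)/2$ and $(r-a)/2$ spheres. [§3.10]

Call an even lattice $K$ *rigid* if it is determined by its signature and discriminant form, and $O(K)\to O(\operatorname{disc}K)$ is onto. An isometry between two primitive sublattices of $L$ extends to $L$ as soon as the orthogonal complement of one of them is rigid [Ni, §§1.5–1.6].

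**Lemma 3.3.** *The lattices $\langle2\rangle$, $\langle4\rangle$ and $\langle2\rangle\oplus\langle-4\rangle$ are rigid. Let $K$ be even and indefinite, of rank at least $3$, with $|\det K|$ a power of $2$. Then $K$ is rigid if some product in $K$ is odd, or if $K$ has an orthogonal summand $U(2)$, $U(4)$ or $\langle2\rangle\oplus\langle-2\rangle$.*

*Proof.* The first three discriminant forms have no automorphisms besides $\pm1$, and there is only one integral binary lattice of determinant $-2$.

For $K$ we use the theorem of Miranda and Morrison [MM]; see also [AD, §3]. For such a determinant it says the following. The lattice $K$ is rigid if the group $\{\pm1\}\times\mathbb Z_2^\times/(\mathbb Z_2^\times)^2$ is generated by $(\pm1,\pm1)$ and the pairs (determinant, spinor norm) of those isometries of $K\otimes\mathbb Z_2$ that act trivially on $\operatorname{disc}K$.

So it suffices to realize the pair $(1,5)$. On $U(2)$ or $U(4)$, take $\operatorname{diag}(5,1/5)$. In the other two cases, $K\otimes\mathbb Z_2$ contains vectors of squares $2$ and $10$, and we take the product of their reflections. ∎

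Suppose now that all ten nodes are real. A real type is then the same as a primitive 2-elementary sublattice $P=T_+$ of $T$ with one positive square. Let $(r,a,\delta)$ be its invariants, and define
$$C=\Bigl\{\,I\;:\;\sum_{i\in I}e_i\in P+2L\,\Bigr\}.$$
Pairing with $\frac12(h+\sum e_i)$ shows that $C\subset E$.

**Theorem 3.4.** *The map $X\mapsto(r,a,\delta,C)$ induces a bijection between equivalence classes of real symmetroids with ten real nodes and $S_{10}$-orbits of admissible quadruples.*

*Proof.* We have $\operatorname{disc}S\cong\mathbb Z/4\oplus(\mathbb Z/2)^8$. The map $I\mapsto\frac12\sum_{I}e_i$ identifies $(E,q)$ with its $2$-torsion. Here $\mathbf 1$ is the only nonzero element divisible by $2$. Let $M=T_-^\perp$ be the primitive hull of $S\oplus P$. The quotient $M/(S\oplus P)$ is the graph of an isometric embedding $\gamma:C\to\operatorname{disc}P$. Put $d=\dim C$.

*Admissibility.* The group $\operatorname{disc}M\cong\operatorname{disc}T_-$ has order $2^{10+a-2d}$ and needs at least $9+a-2d$ generators. The rank of $T_-$ is $11-r\ge1$. Since the elements of $\gamma(C)$ have integral squares, we obtain
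$$r+a-2\;\le\;2d\;\le\;2(a-\delta).$$

If $\delta=1$, then $a=r$ and $d=r-1$. So $P\cong I_{1,r-1}(2)$, and $\gamma(C)$ consists of all elements of integral square. For $r\le9$ this is the quadratic space in row $r$ of Table 1. For $r=10$ it is $4\mathsf u\oplus[0]$, which does not embed in $E$. If $\mathbf 1\in C$, then $\mathbf 1$ spans the radical of $C$, so $r=4$ or $r=8$.

If $\delta=0$ and $a=r$, then $P(\frac12)$ is even and unimodular, so $r=2$ or $r=10$. The possibilities with $\delta=0$ are therefore the rows of Table 2 and the case $(r,a,d)=(6,4,4)$.

We must exclude this last case, and also the case $r=4$, $\mathbf 1\in C$. In both, $\operatorname{disc}M$ has order $2^{12-r}$. Its elements are represented by pairs $(y,p)\in\operatorname{disc}S\oplus\operatorname{disc}P$ orthogonal to the graph of $\gamma$. Those with $y\in E$ form a subgroup of exponent $2$ and index at most $2$. They have integral squares, because either $\delta=0$, or $p$ is orthogonal to the characteristic element $\gamma(\mathbf 1)$. By its order, this subgroup must be $\frac12T_-/T_-$. Hence $T_-(\frac12)$ is an even lattice of determinant $\pm2$. Such a lattice has signature $\pm1$ modulo $8$. But its signature is $r-9\in\{-3,-5\}$, a contradiction.

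*Existence.* The group $O(E,q)\cong Sp_8(\mathbb F_2)$ is generated by transvections, and these extend to $\operatorname{disc}S$. Since $T$ is rigid, every element of $O(E,q)$ is induced by an isometry of $T$. By Witt's theorem, two isometric admissible codes lie in the same $O(E,q)$-orbit if both or neither contain $\mathbf 1$. So it suffices to give one sublattice $P$ for each such orbit. Five cases come from (3.1):

| $P$ | $T_-$ | $d$ |
|---|---|---|
| $U$ | $U(2)\oplus E_7(2)$ | 0 |
| $U(2)$ | $U(2)\oplus E_7(2)$ | 1 |
| $U(2)$ | $U\oplus E_7(2)$ | 2 |
| $U\oplus E_8(2)$ | $\langle4\rangle$ | 8 |
| $U(2)\oplus E_8(2)$ | $\langle4\rangle$ | 9 |

In rows one, three and four, $P$ is an orthogonal summand of $T$. In the last row we use that $U\oplus\langle4\rangle$ contains $U(2)\oplus\langle4\rangle$ with index $2$, both summands being primitive. For the second row, let $u_1,u_2$ be the standard basis of $U$. Take any $y\in U^\perp$ not divisible by $2$, and let $P$ be spanned by $u_1$ and $2u_2+y-\frac14y^2u_1$. Its code is spanned by the class of $y/2$, which is an arbitrary nonzero element of $E$.

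For $\delta=1$ we borrow a device of Allcock [Al]. Put $\Lambda=I_{1,1}\oplus E_8\oplus\langle2\rangle$. Then $T$ is obtained from $\Lambda(2)$ by adjoining $w/2$, where $w=(1,1)\in I_{1,1}$. This vector is characteristic in $\Lambda$, and $w^2=0$. We have
$$\Lambda\cong I_{1,r-1}\oplus I_{1,9-r}\oplus\langle-2\rangle\quad(1\le r\le9),\qquad\quad \Lambda\cong I_{1,7}\oplus U\oplus\langle-2\rangle .$$
Let $P$ be the first summand and $T_-$ the sum of the others, both rescaled by $2$. The coordinates of $w$ in the odd unimodular summands are odd. In the second splitting, its coordinates in $U$ are even, and $w^2=0$ forces an odd coordinate along the generator $z$ of $\langle-2\rangle$. So $P$ and $T_-$ are primitive in $T$.

In the first splitting $T_-(\frac12)$ is odd, so $\mathbf 1\notin C$ by the argument above. In the second, $z\in P+2T$. The nonzero class $z/2\in\operatorname{disc}T$ is twice the class of $z/4+x/2$, where $x$ is a basis vector of $I_{1,7}$. Hence $\mathbf 1\in C$.

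*Uniqueness.* Take two real types with the same quadruple, one of them a model constructed above. By (N1) and (N2), there is an isometry between their lattices $P$ that respects the maps $\gamma$. Together with the identity on $S$, it gives an isometry between their lattices $M$. In every model, $T_-$ is rigid by Lemma 3.3. So this isometry extends to an element of $G$, which conjugates the two real types. Now apply Proposition 3.2. ∎

## 4. The view from a smoothing

We now read the real surface off its code. Let $X$ be very real. The tangent cone at a real node is a real symmetric $2\times2$-determinant, so the exceptional curve has a circle of real points. The surface $\tilde X(\mathbb R)$ is obtained by joining the pieces with tubes along the edges of $\Gamma=\Gamma(X)$, and these circles are the waists of the tubes.

**Lemma 4.1.** *If all ten nodes are real, then $C$ is the cut space of $\Gamma$.*

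*Proof.* The circles in a cut $I$ bound a subsurface of $\tilde X(\mathbb R)$. Cap it off with one half of each of the corresponding exceptional curves. This gives a cycle $y$ modulo $2$ with $y+cy\equiv\sum_Ie_i$. So $I\in C$.

Conversely, let $\sum_Ie_i=p+2y$ with $p\in P$. Any loop in $\tilde X(\mathbb R)$ bounds a disc $\Delta$ in $\tilde X$. The class $z$ of $\Delta-\bar\Delta$ satisfies $cz=-z$, so $z\cdot\sum_Ie_i$ is even. The non-real intersection points come in conjugate pairs. Hence a general loop meets the circles in $I$ an even number of times. So $I$ is a cut. ∎

The nodes of a quartic can be smoothed independently. Let $X'$ be a small real smoothing that replaces each real cone by a hyperboloid of two sheets. Then $X'(\mathbb R)$ is the disjoint union of the pieces of $X$. As in [DI1, §3.3], we identify $H_2(X',\mathbb Z)$ with $L$ so that the $e_i$ become the vanishing cycles. Conjugation on $X'$ acts by
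$$c'=c\circ\prod_{i\text{ real}}s_{e_i}.$$

Orient the pieces and the real vanishing cycles by the real part of a real holomorphic $2$-form. Near a node, $X'$ is given by $x^2-y^2-z^2=\varepsilon$ with $\varepsilon>0$, and the form is a unit times $dy\wedge dz/x$. The vanishing cycle has $x$ real and $y,z$ imaginary. It meets each real sheet once, with index $+1$. So the classes $F_v$ of the pieces satisfy
$$F_v\cdot e_i=n_{vi},\qquad F_v^2=-\chi(F_v),\qquad F_v\cdot F_w=0\quad(v\ne w).$$
Here $N=(n_{vi})$ is the incidence matrix of $\Gamma$, in which a loop has entry $2$.

**Lemma 4.2.** *Suppose that all ten nodes are real.*

*(a) Let $Z$ and $Z'$ be disjoint subgraphs of $\Gamma$, each a cycle of spheres or a single torus. Then every other edge with an end on one of them joins $Z$ to $Z'$.*

*(b) If all pieces are spheres, then the vectors $p_v=2F_v+\sum_in_{vi}e_i$ lie in $P$ and have Gram matrix $2(NN^T-4I)$.*

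*Proof.* (a) Let $F_Z$ be the sum of the classes of all vertices and edges of $Z$. Then $F_Z$ and $F_{Z'}$ are isotropic, orthogonal and fixed by $c'$. They are nonzero because their periods are positive. The invariant lattice of $c'$ has one positive square, so they are proportional. For any other edge $i$, the product $e_i\cdot F_Z$ counts its ends on $Z$. The claim follows.

(b) Each $p_v$ is fixed by $c'$ and orthogonal to all $e_i$, so it lies in $P$. The Gram matrix follows from the products above. ∎

**Lemma 4.3.** *Let $X$ be spectrahedral of type $(\rho,\sigma)$. Its pieces are two spheres joined by $\sigma$ edges, with $\rho-\sigma$ loops at the outer one. Every deformation of $X$ is spectrahedral of the same type. Furthermore,*
$$x\cdot c'x\equiv x\cdot h\pmod 2\qquad\text{for all }x\in L.\tag{4.1}$$

*Proof.* We may write $A=x_0I-A'(x_1,x_2,x_3)$. Let $\lambda_1\ge\dots\ge\lambda_4$ be the eigenvalues of $A'$, as functions on the unit sphere. Since $\lambda_i(-x)=-\lambda_{5-i}(x)$, the graphs of $\lambda_1$ and $\lambda_2$ cover $X(\mathbb R)$. The first graph bounds the spectrahedron. The two meet where $\lambda_1=\lambda_2$, and the second meets itself where $\lambda_2=\lambda_3$.

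Along a deformation, the sheaf in Lemma 3.1 varies in a flat family, so the real matrix $A$ can be chosen continuously. The pair $(\mathbb{RP}^3,X(\mathbb R))$ changes by an isotopy. Hence the region where $A$ is definite persists.

By Nuij's density theorem [Nu], we can choose $X'$ strictly hyperbolic with respect to an interior point of the spectrahedron. Such a smoothing has two sheets at each real node. Projection from that point maps $X'$ to $\mathbb{CP}^2$ transversally to $\mathbb{RP}^2$, and the preimage of $\mathbb{RP}^2$ is $X'(\mathbb R)$. So $[X'(\mathbb R)]=h$ modulo $2$. Now (4.1) is Arnold's congruence $x\cdot c'x\equiv x\cdot[X'(\mathbb R)]$. ∎

*Proof of Theorem 1.1.* There are $70$ classes, by Theorem 3.4 and Proposition 2.1. By (N3), the set $\tilde X(\mathbb R)$ is empty only in the last row of Table 2. That class is not very real, and the other $69$ are very real by Lemma 3.1.

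For a spectrahedron with $\rho=10$, the congruence (4.1) gives $x\cdot cx\equiv x\cdot(h+\sum e_i)\equiv0$, so $\delta=0$. By (N3) and Lemmas 4.1 and 4.3, the six types $(10,\sigma)$ are exactly the classes in the first two rows of Table 2.

The graph $\Gamma$ has first Betti number $10-d$. Adding the genera of the pieces gives the total genus $(22-r-a)/2$ of $\tilde X(\mathbb R)$. So all pieces are spheres, except for one torus in the third row of Table 2.

In that row, $\Gamma$ is a triangle with multiple edges and at least one loop. Apply Lemma 4.2(a) with $Z$ the torus. It shows first that all loops are at the torus, and then that the torus lies on every cycle. This is the stated graph. In the fourth row, each of the two tori in $\tilde X(\mathbb R)$ gives a cycle of spheres, and the code determines the lengths.

It remains to treat Table 1. Here $\Gamma$ is connected, and its blocks are known from Section 2. If there is only one block, we are done. Otherwise, let $v$ be a vertex shared by two blocks. If a cycle $Z'$ avoids $v$, then it is disjoint from a cycle $Z$ through $v$ on the other side of $v$. By Lemma 4.2(a), one of the following holds:

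- (I) every cycle of $\Gamma$ passes through $v$;
- (II) $\Gamma$ consists of a cycle through $v$, a disjoint cycle $Z'$, and edges from $v$ to $Z'$.

Every word in Table 1 with several blocks has one of these forms, and its blocks can be assembled in at most one way of each form. Both forms are possible only if the blocks are a bundle of $s$ parallel edges and two cycles, of lengths $n_1$ and $n_2$. This happens for
$$(s;n_1,n_2)=(8;1,1),\ (6;1,3),\ (4;1,5),\ (2;1,7),\ (2;3,5).$$
In these five cases the table lists form (II), so we must exclude (I).

Since $P\cong I_{1,r-1}(2)$, Lemma 4.2(b) shows that $|\det(NN^T-4I)|$ is a square. In form (I), eliminating the vertices of the two cycles other than $v$ gives the value
$$n_1n_2\,\bigl|(s+4)(s-4)-s^2\bigr|=16\,n_1n_2 .$$
This rules out the last four cases. In the first case, the vertex $w$ without loops has $p_w^2=8$. The only integer solutions of $x^2-y^2=4$ are $(\pm2,0)$, so $p_w\in2L$. Then a sum of eight $e_i$ is divisible by $2$, which contradicts the description of $S$.

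Finally, the homeomorphism type of $X(\mathbb R)$ determines the pieces and the contact graph. The only repetition in the two tables is `ababaaaaaa`. ∎

## 5. Spectrahedra in the mirror

We prove Theorem 1.2 in two steps. First we show that spectrahedra of the same type are equivalent. Then we construct one of each type that is its own mirror image.

**Proposition 5.1.** *Any two spectrahedral symmetroids of the same type are equivalent.*

*Proof.* The case $\rho=10$ was settled in Section 4. Let $\rho=10-2k$ with $1\le k\le4$. For each conjugate pair $e_j',e_j''$ of exceptional classes, put $\alpha_j=e_j'-e_j''$ and $\beta_j=e_j'+e_j''$. Let $L_\pm$ be the eigenlattices of $c'$. Then $S_+=S\cap L_+$ is spanned by the real $e_i$ and the $\alpha_j$, and $S_-=S\cap L_-$ is spanned by $h$ and the $\beta_j$. Their orthogonal complements in $L_\pm$ are $T_\pm$. Since $X'(\mathbb R)$ is two spheres, (N3) shows that $L_+$ has rank $12$ and $a=10$. So $L_-=J(2)$, with $J$ unimodular of signature $(2,8)$.

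*The lattice $T_-$ is rigid.* Every $y\in L_-$ has the form $x-c'x$. Computed in $J$, we have $y^2=x^2-x\cdot c'x$ and $y\cdot h=x\cdot h$. So (4.1) says that $h$ is characteristic in $J$. Thus $T_-(\frac12)$ is even. As the complement of the primitive sublattice $\langle2\rangle\oplus kA_1$ of $J$, it is 2-elementary with invariants $(9-k,k+1,1)$. By (N1) it is
$$U\oplus D_6,\qquad U\oplus D_4\oplus A_1,\qquad U\oplus4A_1\qquad\text{or}\qquad U(2)\oplus3A_1 .$$
So Lemma 3.3 applies to $T_-$.

*The lattice $T_+$ is rigid.* It is the complement of the $\alpha_j$ in $P$, and it has rank $k+2\ge3$.

If $\sigma>0$, then $\tilde X(\mathbb R)$ is connected of genus $\rho-1$. So $r=a=2k+2$, and $P(\frac12)$ is unimodular. By (4.1), we have $x\cdot cx\equiv x\cdot\sum\alpha_j$. The computation above, with $y=x+cx$, shows that $\sum\alpha_j$ is characteristic in $P(\frac12)$. Hence $T_+(\frac12)$ is even with invariants $(k+2,k,1)$, so it is $U\oplus kA_1$. Lemma 3.3 applies.

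If $\sigma=0$, then $\tilde X(\mathbb R)$ is a sphere and a surface of genus $\rho$. So $(r,a)=(2k+2,2k)$, and some product in $P$ is odd. The classes $\alpha_j/2$ are independent in $\operatorname{disc}P$. Therefore the map $P\to\mathbb Z^k$, $x\mapsto(x\cdot\alpha_j/2)_j$, is surjective modulo $2$ already on $2P^*$. Its kernel is $T_+$, so $P=T_++2P^*$. Thus some product in $T_+$ is odd, and Lemma 3.3 applies again.

*Gluing.* Let $H$ be the group of all $x\in S_+/2S_+$ that have even product with every vector of $L_+$. The primitive hull $T_+^\perp$ of $S_+\oplus L_-$ is given by an embedding $H\to\operatorname{disc}L_-$. This embedding sends $\sum_{\rm real}e_i+\sum\alpha_j$ to the characteristic element $h/2$.

We claim that $H$ depends only on the type. Modulo $2$, the form on $L_+$ is alternating of rank $2$, and it vanishes on $S_+$. So $H$ has index at most $2$. If $\sigma>0$, we pair with the inner sphere and find that $H$ consists of the sums with an even number of nodes on the spectrahedron. If $\sigma=0$, comparing determinants gives $L_+=P\oplus\rho A_1$, and $H$ is all of $S_+/2S_+$.

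Now take two spectrahedra of the same type, with their nodes numbered compatibly. By (N1) and (N2), there is an isometry between their lattices $L_-$ that respects the embeddings of $H$. With the identity on $S_+$, it gives an isometry between their lattices $T_+^\perp$. This extends to $L$ because $T_+$ is rigid. By restriction, we get an isometry between their lattices $L_+$ that fixes $S_+$.

Extend it by the identity on $S_-$. The result is an isometry between the lattices $L_++S$ that fixes $S$. Since $(1-c')S=S_-$, we have $L_++S=T_-^\perp$. As $T_-$ is rigid, this isometry extends to an element of $G$. It conjugates the two involutions $c'$, and hence the two real types. Proposition 3.2 finishes the proof. ∎

**Proposition 5.2.** *Each of the twenty types contains a symmetroid invariant under $x_0\mapsto-x_0$.*

*Proof.* We use two families of matrices whose determinants are even in $x_0$. All unspecified entries are linear forms in $x_1,x_2,x_3$. The rank-$2$ locus has degree $10$, and a singular point of rank $3$ gives a common zero of the quadrics $y^TA(x)y$. So a matrix defines a transversal symmetroid if it has exactly ten points of rank at most $2$ and these quadrics have no common zero. We check this for the general member of each family. The special members below are then perturbed slightly within their family.

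*Types with $\sigma<\rho$.* Consider
$$A(x)=\begin{bmatrix}x_3+x_1&x_2&\varepsilon g_1&0\\x_2&x_3-x_1&\varepsilon g_2&0\\ \varepsilon g_1&\varepsilon g_2&m&x_0\\0&0&x_0&\ell\end{bmatrix}.$$
Let $Q$ and $B$ be the upper left blocks of sizes $2$ and $3$. A common zero $y$ has $y_3y_4=0$. So either the net $B$ has a base point, or the line $\ell=0$ is tangent to the conic $\det Q=0$. Neither happens in general. The points of rank $2$ are:

- the point $(1:0:0:0)$, where $A$ is indefinite;
- the three points $x_0=\ell=\det B=0$;
- two points $x_0^2=\ell\,(m+O(\varepsilon^2))$ over each of the three points of the conic where $(g_1,g_2)$ lies in the image of $Q$.

These three points of the conic are the zeros of a binary cubic, which we can prescribe by choosing $g_1$ and $g_2$. Place them on the circle $x_1^2+x_2^2=x_3=1$. Put $\ell=x_1-\xi x_3$ and $m=x_1-\eta x_3$ with $\xi,\eta<1$, and let $\varepsilon$ be small. Then $A$ is definite at $(0:t:0:1)$ for a fixed $t$ with $\max(\xi,\eta)<t<1$.

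A pair of nodes in the third group is semidefinite if $\ell,m>0$. It is real and indefinite if $\ell,m<0$, and non-real if $\ell m<0$. One node in the second group is near $(0:0:1:0)$ and is indefinite. The other two are near the points $\ell=\det Q=0$. They are real when $|\xi|<1$, and in that case semidefinite exactly when $\xi>\eta$. By moving the three points around the circle we obtain the following values, for all $i,j\ge0$ with $i+j\le3$:

| $(\xi,\eta)$ | $(-\frac12,\frac12)$ | $(\frac12,-\frac12)$ | $(-2,\frac12)$ |
|---|---|---|---|
| $(\sigma,\rho-\sigma)$ | $(2i,\,4+2j)$ | $(2+2i,\,2+2j)$ | $(2i,\,2)$ |

These cover all fifteen types with $\sigma<\rho$.

*Types with $\sigma=\rho$.* For symmetric $2\times2$-matrices $B$ and $B'$, consider
$$A(x)=\begin{bmatrix}B&x_0I\\x_0I&B'\end{bmatrix}.$$
A common zero $(y,y')$ has $y\cdot y'=0$, and the linear forms $y^TBy$ and $y'^TB'y'$ are proportional. These are two conditions on a point of $\mathbb{CP}^1$, so in general there is no solution. There are four points of rank $2$ with $x_0=\det B=\det B'=0$. There are two more, given by $x_0^2=\lambda\det B$, over each of the three solutions of $B'=\lambda\operatorname{adj}B$. A real node of the second kind is semidefinite exactly when $B$ is definite.

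Choose linear forms $m_1,\dots,m_4$ whose only relation is $m_3+m_4=2m_1+m_2$, and put
$$B=\begin{bmatrix}m_1&\varepsilon g\\ \varepsilon g&m_2\end{bmatrix},\qquad B'=\begin{bmatrix}m_3&\varepsilon g'\\ \varepsilon g'&m_4\end{bmatrix}.$$
For small $\varepsilon$ the spectrahedron has interior points. The first four nodes are near the corners of the quadrilateral $m_i\ge0$, so they are semidefinite. The other six lie over the conic
$$(m_1,m_2,m_3,m_4)=\bigl(\lambda-1,\ 2-\lambda,\ \lambda(2-\lambda),\ \lambda(\lambda-1)\bigr),$$
at the roots of $g'+\lambda g$. This is an arbitrary cubic in $\lambda$. At its roots we have $x_0^2=\lambda(\lambda-1)(2-\lambda)+O(\varepsilon^2)$. Placing $i$ roots in $(1,2)$ and the others in $(0,1)$ gives $\rho=\sigma=4+2i$, for $0\le i\le3$.

Finally, take $B=Q(x_1,x_2,x_3)$ and $B'=\operatorname{adj}Q(-x_2/2,\,x_1/2,\,x_3)$. The two conics have no common real point, and $\lambda\in\{1,\pm\sqrt{-1}/2\}$. The only real nodes are $(\pm1:0:0:1)$, and they are semidefinite. This is the type $(2,2)$. ∎

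*Proof of Theorem 1.2.* Let $X$ have type $(\rho,\sigma)$, and let $X_0$ be the symmetroid of that type from Proposition 5.2. By Proposition 5.1, we can deform $X$ into an image of $X_0$ under $PGL_4(\mathbb R)$. This group has two components, and $X_0$ is fixed by an element of the non-identity component. So $X$ can be deformed into $X_0$ itself. By Lemma 4.3, the deformation stays among spectrahedra of type $(\rho,\sigma)$. ∎

**Remark 5.3.** The six spectrahedral classes in Theorem 1.1 are thus connected. Each of the other $64$ classes is either connected or a pair of mirror-image components. We have not determined which.

## References

[AD] A. Akyol and A. Degtyarev, Geography of irreducible plane sextics, *Proc. London Math. Soc.* 111 (2015).

[Al] D. Allcock, The period lattice for Enriques surfaces, *Math. Ann.* 317 (2000).

[Be] A. Beauville, Determinantal hypersurfaces, *Michigan Math. J.* 48 (2000).

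[BHORS] G. Blekherman, J. Hauenstein, J. C. Ottem, K. Ranestad and B. Sturmfels, Algebraic boundaries of Hilbert's SOS cones, *Compos. Math.* 148 (2012).

[BKK] T. Brysiewicz, K. Kozhasov and M. Kummer, Nodes on quintic spectrahedra, *Le Matematiche* 76 (2021).

[Ca] F. Catanese, Babbage's conjecture, contact of surfaces, symmetric determinantal varieties and applications, *Invent. Math.* 63 (1981).

[DI1] A. Degtyarev and I. Itenberg, On real determinantal quartics, *Proc. Gökova Geometry-Topology Conference 2010*, arXiv:1007.3028.

[DI2] A. Degtyarev and I. Itenberg, Real plane sextics without real points, arXiv:2403.01252.

[Fi] S. Finashin, Deformation classes of real Cayley M-octads, arXiv:1907.04792.

[GA] Ç. Güneş Aktaş, Deformation classification of quartic surfaces with simple singularities, arXiv:2304.05742.

[Jo] J. Josi, Real nodal sextics without real nodes, arXiv:1704.00950.

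[Kh] V. Kharlamov, On the classification of nonsingular surfaces of degree 4 in $\mathbb{RP}^3$ with respect to rigid isotopies, *Funct. Anal. Appl.* 18 (1984).

[MM] R. Miranda and D. Morrison, *Embeddings of Integral Quadratic Forms*, manuscript, 2009.

[Ni] V. Nikulin, Integral symmetric bilinear forms and some of their applications, *Math. USSR Izv.* 14 (1980).

[Nu] W. Nuij, A note on hyperbolic polynomials, *Math. Scand.* 23 (1968).

[ORSV] J. C. Ottem, K. Ranestad, B. Sturmfels and C. Vinzant, Quartic spectrahedra, *Math. Program.* 151 (2015), arXiv:1311.3675.

[Wh] H. Whitney, 2-isomorphic graphs, *Amer. J. Math.* 55 (1933).
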